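\documentclass[12pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\LMM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Analysis of Egalitarian Resource Sharing\\ Over Multiple Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who pool a divisible resource over several rounds need a rule
for dividing it. Li, Plaxton, and Sinha studied the case in which all
demands are reported in advance and the utility of an agent is the
total amount of their demand that is met. They proved that the
lexicographically maximin fair mechanism that never exceeds a reported
demand is group strategyproof, resource monotonic, population
monotonic, envy-free, and non-wasteful, and that it gives every agent
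at least half of their stand-alone utility. We give a short proof of
this result for arbitrary endowments, supplies, and fractional
demands. The first three properties are special cases of one
comparison lemma, whose proof reaches a contradiction from two agents
and a single round. The proofs of all six properties use no induction,
no flows or cuts, and no outside results.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When several groups share a computing cluster without charging one
another, the allocation rule alone has to make sharing fair and honest
reporting worthwhile. Egalitarian rules are known to achieve both aims
in a number of models. Such a rule is easy to state, but the analysis
of its incentives usually follows the algorithm that computes it: one
identifies the worst-off agents, shows that they cannot profit from a
lie, removes them, and repeats.

This paper concerns the offline model of Li, Plaxton, and
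Sinha~\cite{LPS}. Each agent has an endowment, which determines their
share in the ownership of a divisible resource, and announces at the
outset a demand for every round. The supply may depend on the round.
In each round an agent values what they receive at one per unit up to
their demand, and at zero beyond it. An allocation is frugal if it
exceeds no demand. It is lexicographically maximin fair (LMMF) if the
sorted vector of utility-to-endowment ratios is lexicographically as
large as possible.

The main result of~\cite{LPS} is that a frugal LMMF mechanism has six
further properties. It is non-wasteful (NW): supply is left over only
in rounds where all demands are met. It is envy-free (EF) once bundles
are scaled by endowments. It satisfies sharing incentives up to a
factor of two ($\frac12$-SI): everyone gets at least half of the
utility of their own share. It is resource monotonic (RM): more supply
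hurts nobody. It is population monotonic (PM): when some agents leave
or have their endowments reduced, the others are not hurt. Finally, it
is group strategyproof (GSP) in the strong sense: a joint misreport
that helps one member of a coalition must hurt another. We prove all
six properties, in the same generality, directly from the definition
of the mechanism.

{\bf Related work.}
The online version of the problem is studied by Freeman et
al.~\cite{FZCL} and by Zahedi and Freeman~\cite{ZF}. The offline
version generalizes random assignment with dichotomous preferences,
for which Bogomolnaia and Moulin~\cite{BM} proved that the egalitarian
rule is GSP, EF, RM, and PM.

Li et al.~\cite{LPS} build on the approach of Bogomolnaia and Moulin.
They first describe the mechanism, by induction, in terms of the
minimum cuts at the breakpoints of a parametric flow network. From
this description they obtain RM. They then prove PM and GSP by two
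more inductions, each of which removes the worst-off agents and uses
RM, together with an optimal substructure lemma, to compare the
residual instances. The induction step for GSP has four cases.

Group strategyproofness of egalitarian rules is also known in several
neighboring models. Aziz and Ye~\cite{AY} treat cake cutting with
piecewise uniform valuations by following the sequence of bottleneck
sets. Chandramouli and Sethuraman~\cite{CS} treat bipartite rationing
using minimum cut decompositions. Kurokawa, Procaccia, and
Shah~\cite{KPS} give an axiomatic framework that covers dichotomous
preferences and other domains. For indivisible goods with binary
valuations, Halpern et al.~\cite{HPPS} prove the weak form of GSP, in
which all members of the coalition must gain, by finding a path in an
exchange graph from a truthful agent who loses to a manipulator.
Suksompong and Teh~\cite{ST} obtain weak GSP, RM, and PM for a
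weighted version of that setting. None of these results is used below.

Three earlier ideas are close to our argument. The first is that
maximin fairness can be expressed by a local condition, such as
Fujishige's exchange condition for polymatroids~\cite{Fujishige} or
the bottleneck condition of flow control~\cite{BG}. The condition that
we use, Lemma~\ref{lem:local}, appears in~\cite{LPS} as Theorem~1 and
Lemma~6, the latter being derived there from the breakpoint
description. The second idea is to apply this condition to the same
pair of agents in two different allocations; Li et al.\ do so in
Claim~1 of their proof of RM. The third is to bound the total utility
of a set of agents one object at a time. Kawase et al.~\cite{KSSY} do
this for the coalition itself, with the same capped utilities, to show
that a water-filling mechanism is GSP. Their mechanism rations each
object separately, and their bound does not hold for LMMF (see
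Section~\ref{sec:technical}). We bound instead the utility of all
agents who do not lose. A split according to which quantities rise and
which fall is also used by Brandt et al.~\cite{BGSS} to prove GSP in a
model of charitable giving.

{\bf Significance of our work.}
The six properties are due to Li et al.; our contribution is the
proof. Its main part is Lemma~\ref{lem:compare} in
Section~\ref{sec:technical}, which to our knowledge is new. The lemma
compares the outcomes of two instances that may differ in their
agents, endowments, supplies, and demands. Each of RM, PM, and GSP is
obtained by holding some of these fixed
(Section~\ref{sec:mechProps}), so one short argument replaces three.
No agent is removed in the course of the argument, and no extremal
agent or path is chosen. In particular, the main difficulty identified
in~\cite{LPS}, that the worst-off agents may use only part of a round
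and so interact with the residual instance, does not arise.

The second simplification is that the breakpoint description is not
needed. The local condition follows from a single small transfer, and
it is the only consequence of fairness that we use. In
Section~\ref{sec:allocProps} it yields NW, EF, and $\frac12$-SI.

For completeness, we also include the efficient implementation of the
mechanism (Section~\ref{sec:mechanism}) and the example showing that
the factor $\frac12$ is best possible (Section~\ref{sec:imp}). Both
are taken from~\cite{LPS}, and the running time relies, as it does
there, on the algorithm of Gallo, Grigoriadis, and Tarjan~\cite{GGT}.
Complete proofs are collected in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelims}

We use the model of~\cite{LPS}, in which the resources of one round
form an object. An instance is a tuple $I=(A,B,\alpha,\beta,d)$
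consisting of a finite set of agents $A$, a finite set of objects $B$,
endowments $\alpha:A\to\R_{>0}$, supplies $\beta:B\to\R_{\ge0}$, and
demands $d:A\times B\to\R_{\ge0}$. We write $d_a$ for the function
$d(a,\cdot)$. A set in place of an argument indicates a sum, as in
$d(S,b)=\sum_{a\in S}d(a,b)$, and inequalities between functions are
pointwise.

An allocation for $I$ is a function $\mu:A\times B\to\R_{\ge0}$ with
$\mu(A,b)\le\beta(b)$ for every object $b$. Agent $a$ has utility
\[
u(\mu,d,a)=\sum_{b\in B}\min(\mu(a,b),d(a,b)).
\]
This formula involves only $\mu(a,\cdot)$ and $d_a$, and we also use
it when $\mu$ is an allocation for another instance containing $a$.
The \emph{level} of $a$ under an allocation $\mu$ for $I$ is
$u(\mu,d,a)/\alpha(a)$. A mechanism $M$ maps each instance $I$ to a
nonempty set $M(I)$ of allocations for $I$.

{\bf Game-theoretic desiderata for allocations.}
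An allocation $\mu$ is frugal if $\mu\le d$; in that case
$u(\mu,d,a)=\mu(a,B)$. A frugal allocation is NW if
$\mu(A,b)=\beta(b)$ whenever $\mu(a,b)<d(a,b)$ for some agent $a$.
An allocation $\mu$ is EF if
\begin{equation}\label{eq:EF}
\sum_{b\in B}\min\left(\frac{\alpha(a)}{\alpha(c)}\mu(c,b),\,d(a,b)\right)
\le u(\mu,d,a)
\qquad\text{for all $a$ and $c$ in $A$,}
\end{equation}
and it is $z$-SI if
\[
z\sum_{b\in B}\min\left(\frac{\alpha(a)}{\alpha(A)}\beta(b),\,d(a,b)\right)
\le u(\mu,d,a)
\qquad\text{for all $a$ in $A$.}
\]
The \emph{level vector} of an allocation lists the levels of the
agents in nondecreasing order. An allocation is maximin fair (MMF) if
it maximizes the first entry of this vector over all allocations for
$I$, and LMMF if it maximizes the whole vector lexicographically.

{\bf Game-theoretic desiderata for mechanisms.}
A mechanism has one of the preceding properties if all of its outputs
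do. The other three properties concern two instances
$I=(A,B,\alpha,\beta,d)$ and $I'$. In each case, the stated condition
is required for all such pairs of instances, all $\mu$ in $M(I)$, and
all $\mu'$ in $M(I')$.
\begin{itemize}
\item RM: If $I'=(A,B,\alpha,\beta',d)$ with $\beta'\le\beta$, then
$u(\mu',d,a)\le u(\mu,d,a)$ for all $a$ in $A$.
\item PM: If $I'=(A',B,\alpha',\beta,d')$, where $A\subseteq A'$ and
every $a$ in $A$ has $\alpha(a)\le\alpha'(a)$ and $d_a=d'_a$, then
$u(\mu',d,a)\le u(\mu,d,a)$ for all $a$ in $A$ with
$\alpha(a)=\alpha'(a)$. (Here $I$ is the instance with the smaller
population.)
\item GSP: If $I'=(A,B,\alpha,\beta,d')$, and $C$ is a subset of $A$
such that $d'_a=d_a$ for all $a$ outside $C$ and
$u(\mu',d,a)\ge u(\mu,d,a)$ for all $a$ in $C$, then
$u(\mu',d,a)=u(\mu,d,a)$ for all $a$ in $C$.
\end{itemize}

{\bf Lexicographic flow.}
The following is needed only for the implementation. Consider a
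capacitated network with $n$ vertices, $m$ edges, a source $s$, and a
sink $t$, in which the edges leaving $s$ do not enter $t$, have
unbounded capacity, and carry positive weights; all other capacities
are finite. For any flow, list the ratios of flow to weight on the
edges leaving $s$ in nondecreasing order. A lexicographic
flow~\cite{Megiddo} is a maximum flow whose list is lexicographically
greatest among maximum flows. Gallo et al.~\cite{GGT} show that one
can be found in $O(nm\log(n^2/m))$ time.

\section{Frugal Lexicographic Maximin Fair Mechanism}
\label{sec:mechanism}

Write $\LMM(I)$ for the set of frugal LMMF allocations for
$I=(A,B,\alpha,\beta,d)$. A mechanism $M$ is thus frugal and LMMF
exactly when $M(I)\subseteq\LMM(I)$ for all $I$.

To compute such an allocation, form a network $G_I$ on
$A\cup B\cup\{s,t\}$. For all agents $a$ and objects $b$, it has an
edge $(s,a)$ of weight $\alpha(a)$ and unbounded capacity, an edge
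$(a,b)$ of capacity $d(a,b)$, and an edge $(b,t)$ of capacity
$\beta(b)$. Restriction to $A\times B$ identifies the flows in $G_I$
with the frugal allocations for $I$.

\begin{lemma}\label{lem:flow}
The set $\LMM(I)$ is nonempty and coincides with the set of
lexicographic flows in $G_I$.
\end{lemma}

Hence a member of $\LMM(I)$ can be found in $O(nm\log(n^2/m))$ time,
where $n=|A|+|B|+2$ and $m=|A||B|+|A|+|B|$. This is the bound given
in~\cite{LPS}. No proof below depends on Lemma~\ref{lem:flow}.

\subsection{Technical Properties of Mechanism $\LMM$}
\label{sec:technical}

Lemma~\ref{lem:local} says that if an agent wants more of an object,
then all of that object is held by agents of the same or lower level.

\begin{lemma}\label{lem:local}
Let $I=(A,B,\alpha,\beta,d)$ be an instance, let $\mu$ belong to
$\LMM(I)$, and let $\lambda$ give the levels under $\mu$. If
$\mu(a,b)<d(a,b)$, then
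\begin{enumerate}
\item[(i)] $\mu(A,b)=\beta(b)$, and
\item[(ii)] $\lambda(c)\le\lambda(a)$ for every agent $c$ with
$\mu(c,b)>0$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem:compare} considers a change of instance in which agents
may arrive, endowments may grow, supplies may shrink, and some agents
may alter their reports. It says that if none of the agents who alter
their reports loses, then none of the original agents gains. Gains and
losses are measured in true utility per unit of endowment.

\begin{lemma}\label{lem:compare}
Let $I=(A,B,\alpha,\beta,d)$ and $I'=(A',B,\alpha',\beta',d')$ be
instances with $A\subseteq A'$, $\alpha\le\alpha'$ on $A$, and
$\beta'\le\beta$. Let $\mu$ belong to $\LMM(I)$, let $\mu'$ belong to
$\LMM(I')$, and for $a$ in $A$ put
\[
\lambda(a)=\frac{u(\mu,d,a)}{\alpha(a)},
\qquad
v(a)=\frac{u(\mu',d,a)}{\alpha'(a)}.
\]
If $v(a)\ge\lambda(a)$ for every $a$ in $A$ with $d'_a\ne d_a$, then
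$v(a)\le\lambda(a)$ for every $a$ in $A$.
\end{lemma}

The idea is as follows; the proof is in Appendix~\ref{sec:compare}.
If someone gains, then the agents who do not lose gain in total, and
so they gain on some object. On that object, one of them, $a$, gets
more at the expense of a loser $c$, who must be truthful. By
Lemma~\ref{lem:local}, agent $a$ was at least as high as $c$ before
the change and is at most as high as $c$ after it. This is impossible,
because $c$ went down and $a$ did not.

It matters that we sum over all agents who do not lose, and not just
over those who misreport. Take two agents and two objects, with all
endowments, supplies, and demands equal to $1$, and let $\mu$ split
both objects evenly. An agent who drops their demand for the second
object receives all of the first. Thus a coalition can gain on an
individual object at no cost to its members.

Taking $I'=I$ in Lemma~\ref{lem:compare}, and then exchanging $\mu$
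and $\mu'$, gives the following.

\begin{corollary}\label{cor:unique}
Each agent has the same utility under all allocations in $\LMM(I)$.
\end{corollary}

\subsection{Game-Theoretic Properties of Frugal LMMF Allocations}
\label{sec:allocProps}

Theorems~\ref{thm:NW} through~\ref{thm:GSP} are numbered as
in~\cite{LPS}. The first is part~(i) of Lemma~\ref{lem:local}.

\begin{theorem}\label{thm:NW}
For every instance $I$, each member of $\LMM(I)$ is NW.
\end{theorem}

For the next two theorems we keep the case distinctions made by Li et
al., but use Lemma~\ref{lem:local} in place of their partition of the
agents and objects by breakpoints.

\begin{theorem}\label{thm:EF}
For every instance $I$, each member of $\LMM(I)$ is EF.
\end{theorem}

\begin{theorem}\label{thm:SI}
For every instance $I$, each member of $\LMM(I)$ is $\frac12$-SI.
\end{theorem}

\subsection{Game-Theoretic Properties of Frugal LMMF Mechanisms}
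\label{sec:mechProps}

The remaining three theorems are special cases of
Lemma~\ref{lem:compare}. In the first two, no agent alters their
report, so the condition on such agents is vacuous.

\begin{theorem}\label{thm:RM}
If a mechanism is frugal and LMMF, then it is RM.
\end{theorem}

\begin{theorem}\label{thm:PM}
If a mechanism is frugal and LMMF, then it is PM.
\end{theorem}

In the third, the reports are all that changes.

\begin{theorem}\label{thm:GSP}
If a mechanism is frugal and LMMF, then it is GSP. Moreover, a joint
misreport that hurts no member of the coalition helps no agent, inside
or outside the coalition.
\end{theorem}

\section{An Impossibility Result}
\label{sec:imp}

The constant in Theorem~\ref{thm:SI} cannot be raised, even if LMMF is
weakened to MMF. The statement and the instance that proves it are
from~\cite[Lemma~8]{LPS}.

\begin{lemma}\label{lem:tight}
If an MMF mechanism is $z$-SI, then $z\le\frac12$.
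\end{lemma}

Li et al.\ also show, by a three-agent example, that maximin fairness
subject to $1$-SI is incompatible with strategyproofness. That result
concerns a different class of mechanisms, and we do not revisit it.

\section{Concluding Remarks}

We have derived the six properties of frugal LMMF mechanisms
established in~\cite{LPS} from one local condition and one comparison
of two allocations. Divisibility enters these derivations only through
the small transfer in the proof of Lemma~\ref{lem:local}. With
indivisible goods, part~(ii) of that lemma can fail, since moving a
whole unit may merely exchange the levels of two agents. We leave open
whether a variant of Lemma~\ref{lem:compare} can shorten the proofs of
the corresponding results for indivisible goods~\cite{HPPS,ST}.

\newpage
\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:flow}}

\begin{proof}
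Replacing an allocation $\mu$ by $\min(\mu,d)$ changes no utility.
Hence $\LMM(I)$ consists of the frugal allocations, or equivalently
the flows, whose level vector is lexicographically greatest among
flows. Such flows exist: the flows form a nonempty compact set, and
the entries of the level vector are continuous and can be maximized
one after another.

By Lemma~\ref{lem:local}(i), which is proved next from the definitions
alone, every member of $\LMM(I)$ has value
$\sum_{b\in B}\min(\beta(b),d(A,b))$. No flow has a larger value.
Maximizing the level vector over maximum flows therefore selects the
same set as maximizing it over all flows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Suppose that (i) or (ii) fails. Give $a$ an additional
$\varepsilon>0$ of object $b$, taken from the unallocated supply if
(i) fails, and otherwise from an agent $c$ with $\mu(c,b)>0$ and
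$\lambda(c)>\lambda(a)$. For small $\varepsilon$, the result is a
frugal allocation in which every agent whose level has changed is
strictly above the old level $\lambda(a)$. The new level vector thus
has the same entries below $\lambda(a)$ as the old one, and one fewer
entry equal to $\lambda(a)$. It is lexicographically greater, which
contradicts the choice of $\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{sec:compare}

\begin{proof}
Let $\lambda'(a)=\mu'(a,B)/\alpha'(a)$ be the level of $a$ under
$\mu'$ in $I'$. For $a$ in $A$ we have $v(a)\le\lambda'(a)$, with
equality if $d'_a=d_a$, because $\mu'$ is frugal. Let
\[
K=\{a\in A\mid v(a)\ge\lambda(a)\}.
\]
By hypothesis, $d'_c=d_c$ for every $c$ in $A\setminus K$.

Suppose that $v>\lambda$ at some agent. This agent lies in $K$, so
\[
\sum_{a\in K}u(\mu',d,a)
\ge\sum_{a\in K}\alpha(a)v(a)
>\sum_{a\in K}\alpha(a)\lambda(a)
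=\mu(K,B).
\]
Hence there is an object $b$ with
\begin{equation}\label{eq:gain}
\sum_{a\in K}\min(\mu'(a,b),d(a,b))>\mu(K,b).
\end{equation}
In particular, some $a$ in $K$ satisfies
\begin{equation}\label{eq:a}
\mu(a,b)<d(a,b)\quad\text{and}\quad\mu'(a,b)>0.
\end{equation}
Lemma~\ref{lem:local}(i) now gives
$\mu(A,b)=\beta(b)\ge\beta'(b)\ge\mu'(A,b)$, whereas \eqref{eq:gain}
gives $\mu(K,b)<\mu'(K,b)$. So some $c$ in $A\setminus K$ has
$\mu'(c,b)<\mu(c,b)$. Since $\mu(c,b)\le d(c,b)=d'(c,b)$, this agent
satisfies
\begin{equation}\label{eq:c}
\mu'(c,b)<d'(c,b)\quad\text{and}\quad\mu(c,b)>0.
\end{equation}
By \eqref{eq:a} and \eqref{eq:c}, Lemma~\ref{lem:local}(ii) yields
$\lambda(c)\le\lambda(a)$ when applied to $\mu$, and
$\lambda'(a)\le\lambda'(c)$ when applied to $\mu'$. Therefore
\[
v(a)\le\lambda'(a)\le\lambda'(c)=v(c)<\lambda(c)\le\lambda(a),
\]
which contradicts $a\in K$.
\end{proof}

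\subsection{Proof of Theorem~\ref{thm:EF}}

\begin{proof}
Let $\mu$ in $\LMM(I)$ have levels $\lambda$, and fix agents $a$ and
$c$. If $\lambda(c)\le\lambda(a)$, then the left side of
\eqref{eq:EF} is at most
$\alpha(a)\lambda(c)\le\alpha(a)\lambda(a)=u(\mu,d,a)$. If
$\lambda(c)>\lambda(a)$, then by Lemma~\ref{lem:local}(ii) every
object $b$ has $\mu(c,b)=0$ or $\mu(a,b)=d(a,b)$. Either way, the term
for $b$ in \eqref{eq:EF} is at most $\mu(a,b)$, and these bounds sum
to $u(\mu,d,a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:SI}}

\begin{proof}
Let $\mu$ in $\LMM(I)$ have levels $\lambda$, fix an agent $a$, and
let $X=\{b\in B\mid\mu(a,b)<d(a,b)\}$. By Lemma~\ref{lem:local}, the
whole supply of $X$ is held by agents $c$ with
$\mu(c,B)\le\alpha(c)\lambda(a)$. Hence
$\beta(X)\le\alpha(A)\lambda(a)$, and
\begin{align*}
\sum_{b\in B}\min\left(\frac{\alpha(a)}{\alpha(A)}\beta(b),\,d(a,b)\right)
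&\le\frac{\alpha(a)}{\alpha(A)}\beta(X)+d(a,B\setminus X)\\
&\le\alpha(a)\lambda(a)+\mu(a,B\setminus X)
\le 2u(\mu,d,a).\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:RM}, \ref{thm:PM}, and~\ref{thm:GSP}}

\begin{proof}
Let $I$, $I'$, $\mu$, and $\mu'$ be as in the definition of the
property in Section~\ref{sec:prelims}. For RM and PM, no agent $a$ in
$A$ has $d'_a\ne d_a$. For GSP, every such agent belongs to $C$, and
so has $v(a)\ge\lambda(a)$, since the endowments are unchanged. In all
three cases Lemma~\ref{lem:compare} applies, and gives
$u(\mu',d,a)\le u(\mu,d,a)$ for every $a$ in $A$ whose endowment is
the same in $I$ and $I'$. This is the conclusion required for RM and
PM. For GSP, it says that no agent gains, so every member of $C$ has
$u(\mu',d,a)=u(\mu,d,a)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tight}}

\begin{proof}
Take $k\ge2$ agents of endowment $1$ and two objects $b_1$ and $b_2$
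of supply $k$. Agent $a$ demands one unit of each object, and every
other agent demands two units of $b_1$ and none of $b_2$. The total
utility is at most $k+1$. Everyone obtains $1+1/k$ if $a$ receives
$1/k$ of $b_1$ and one unit of $b_2$ and the others split the rest of
$b_1$ equally. So every MMF allocation gives each agent exactly
$1+1/k$. The share owned by $a$ is worth $2$ to $a$, and hence
$2z\le1+1/k$. As $k$ is arbitrary, $z\le\frac12$.
\end{proof}

\end{document}
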